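\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage[margin=0.9in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\bbF}{\mathbb F}
\newcommand{\bbG}{\mathbb G}
\newcommand{\mcF}{\mathcal F}
\newcommand{\mcG}{\mathcal G}
\newcommand{\mcJ}{\mathcal J}
\newcommand{\mcM}{\mathcal M}
\newcommand{\mcT}{\mathcal T}
\newcommand{\mcY}{\mathcal Y}
\newcommand{\ett}{\mathbf 1}
\newcommand{\alloff}{{\boldsymbol\infty}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Optimal Switching with Execution Delays and Vanishing Switching Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
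\maketitle

\begin{abstract}
We study optimal switching of production units whose output ramps up after each start. The known verification and existence theorems require a positive cost for every on--off cycle. We allow continuous non-negative costs whose cycle cost vanishes on an arbitrary non-random closed set of times, with integrable rewards and a general filtration. The value is the smallest solution of the usual system of Snell envelopes. It is attained by a control that may switch infinitely often and is defined on an extension of the probability space. For non-decreasing ramps and rewards that are non-decreasing in the outputs, we determine which patterns of complementarity and substitution between units guarantee an optimal control adapted to the original filtration: exactly those whose signed graph is balanced. In particular, with non-decreasing ramps and a concave non-decreasing revenue from total output less no-load costs, such a control always exists for two units but need not exist for three.
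\end{abstract}

\section{Introduction}

A plant consists of $n$ units, each of which is either off (mode $0$) or on (mode $1$). A unit that is off delivers nothing. When Unit $i$ has run for a time $a$ since its latest start, it delivers $R_i(a)\in[0,\bar p_i]$. The ramp $R_i$ is continuous, satisfies $R_i(0)=0$ and is constant after a delay $\delta_i>0$. Starting the unit at time $t$ costs $c_i^0(t)$ and stopping it costs $c_i^1(t)$. All units are initially off. An operator chooses a control $u$, which determines the mode $\xi_t\in\mcJ:=\{0,1\}^n$, the output vector $p(t)$ and the total switching cost $C(u)$, so as to maximize
\begin{equation}\label{eq:J}
J(u):=\E\Big[\int_0^T\psi_{\xi_t}(t,p(t))\,dt+h_{\xi_T}(p(T))-C(u)\Big].
\end{equation}
The rewards and costs may be random.

For problems without delays, Djehiche, Hamad\`ene and Popier \cite{DHP} constructed an optimal control from a system of Snell envelopes. Perninge \cite[Theorems 3.1 and 3.3]{P16} carried this method over to \eqref{eq:J}, proving that an augmented system has a unique solution and that its contact times define an optimal control. His assumptions are a Brownian diffusion model, Lipschitz ramps, locally Lipschitz rewards of polynomial growth, and deterministic Lipschitz costs with
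\begin{equation}\label{eq:pos}
\min_t c_i^0(t)+\min_t c_i^1(t)>0,\qquad i=1,\dots,n.
\end{equation}

The closest later results are Perninge's extensions to random lags \cite{Plag} and to rewards that depend on the whole history of the control \cite{Pmem}. Both assume square integrable data, a Brownian or quasi-left continuous filtration, and a fixed positive lower bound on the cost of every loop of switches. For problems without delays, no-free-loop conditions are used in \cite{HM}, signed costs are treated in \cite{Martyr}, and general filtrations with integrable data in \cite{Klimsiak,Topolewski}.

In \cite{P16}, condition \eqref{eq:pos} gives both the continuity of the value processes and the finiteness of the optimal control. Without ramps, the case of zero costs is trivial, since one picks the best mode at each instant. With ramps it is not. The age of a unit carries information forward in time, and an optimal control may need infinitely many interventions, none of which is the first.

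In this paper we remove \eqref{eq:pos}. We work with a general filtration, integrable rewards that are continuous in $p$, and the terminal condition of \cite{P16}. The costs are continuous and non-negative, and each cycle cost $c_i^0+c_i^1$ has a non-random zero set. This covers deterministic costs as well as strictly positive random ones. The results are as follows.
\begin{itemize}
\item The Snell system has a smallest solution, and this solution is the value. If the cycle costs are positive, it is the only solution and its contact times give an optimal control, as in \cite{P16} (Theorems \ref{thm:ver} and \ref{thm:ex}).
\item The value is always attained by a \emph{weak} control. Such a control may switch infinitely often and may use non-anticipating randomization (Theorem \ref{thm:weak}).
\item Suppose that the ramps are non-decreasing and the rewards are non-decreasing in $p$. If the signed graph of interactions between the units is balanced, then the value is attained by a \emph{strong} control, that is, one adapted to the original filtration (Theorem \ref{thm:strong}).
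\item The last result is sharp. Every unbalanced graph admits smooth monotone data, driven by a scalar diffusion, with no optimal strong control. Without monotonicity this can happen for a single unit (Theorem \ref{thm:no}).
\end{itemize}
We do not treat the more general dynamics of \cite{Plag,Pmem}, or the numerical scheme of \cite{P16}.

The iteration in Section \ref{sec:aug} is that of \cite{DHP,P16}. The weak formulation follows the compactness method of \cite{BC,ENJ}; see also \cite{BL}. The lattice argument rests on Topkis \cite{Topkis}, and lattice methods are applied to singular control in \cite{DF}. The counterexamples embed a discrete form of Tsirelson's equation \cite{Tsirelson,Yor,YY} in the switching problem. Cox and Robinson \cite{CR} met an equation of Tsirelson's type in a different control problem.

\section{Preliminaries}

We work on $(\Omega,\mcF,\bbF,\Prob)$, where $\bbF=(\mcF_t)_{0\le t\le T}$ satisfies the usual conditions and $\mcF=\mcF_T$. An \emph{extension} is a filtered space $(\Omega\times K,\mcG,\bbG,\bar\Prob)$ that satisfies the usual conditions, has first marginal $\Prob$, and is such that $\mcF_t\subset\mcG_t$ and every $\bbF$-martingale is a $\bbG$-martingale.

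Our notation is as follows.
\begin{itemize}
\item $\mcT_\rho$ is the set of $\bbF$-stopping times $\tau$ with $\rho\le\tau\le T$.
\item $S_i:=\{(0,0)\}\cup(\{1\}\times[0,\bar p_i])$ is the set of pairs (mode, output) of Unit $i$. It is totally ordered by the coordinatewise order. We put $S:=\prod_iS_i$, and $R_i:=0$ on $[-\infty,0]$.
\item $\Theta:=\prod_i([-\delta_i,T]\cup\{\infty\})$ is the set of vectors of latest starting times, where $\infty$ means off. The state with all units off is $\alloff$. We put $d(\theta,\theta'):=\max_i|\theta_i-\theta_i'|$, with $|\infty-\infty|:=0$. Thus $\Theta$ is a disjoint union of compact boxes.
\item For $\theta\in\Theta$, let $b_i:=\ett_{[\theta_i<\infty]}$, $\psi^\theta_s:=\psi_b(s,(R_i(s-\theta_i))_i)$ and $h^\theta:=h_b((R_i(T-\theta_i))_i)$.
\item Switching a non-empty set $I$ of units at time $s$ costs $c^\theta_I(s):=\sum_{i\in I}c_i^{b_i}(s)$ and leads to the state $\theta^{I,s}$. In this state, for $i\in I$, the entry $\theta_i$ is replaced by $s$ if $b_i=0$ and by $\infty$ if $b_i=1$.
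\end{itemize}
The following assumptions hold throughout.
\begin{itemize}
\item The reward $\psi$ is progressively measurable, $h$ is $\mcF_T$-measurable, and both are continuous on $S$. With $\bar\psi_t:=\sup_S|\psi(t,\cdot)|$ and $\bar h:=\sup_S|h|$, we have $\E[\int_0^T\bar\psi_t\,dt+\bar h]<\infty$.
\item The costs are adapted, continuous and non-negative, with integrable suprema. With $\ell_i:=c_i^0+c_i^1$, the set $O_i:=\{t\in[0,T]:\ell_i(t)>0\}$ is non-random. It may be empty.
\item As in \cite{P16}, switching at time $T$ does not pay:
\begin{equation}\label{eq:term}
h^\theta\ge h^{\theta^{I,T}}-c^\theta_I(T)\qquad\text{for all }\theta\text{ and }I.
\end{equation}
\end{itemize}

A \emph{finite control} is a non-decreasing sequence of stopping times $\tau_j\in[0,T]\cup\{\infty\}$, of which a.s.\ only finitely many are finite, together with $\mcF_{\tau_j}$-measurable sets $I_j$ of units to be switched. Let $V$ be the supremum of $J$ over the finite controls. It is finite.

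\begin{rem}
Deterministic Lipschitz costs of either sign are also covered whenever $V<\infty$. If $\ell_i(t)<0$ for some $t$, then repeated cycles at $t$ give $V=\infty$. Otherwise, summation by parts shows that $J$ is unchanged on finite controls if we replace $(c_i^0,c_i^1)$ by $(\ell_i,0)$, $\psi_b$ by $\psi_b-\sum_ib_i\dot c_i^1$, and $h_b$ by $h_b+\sum_ib_ic_i^1(T)$. This replacement preserves \eqref{eq:term}.
\end{rem}

To allow infinitely many interventions, we record the set of times at which a unit has age zero. We drop the index $i$. A \emph{schedule} is a pair $(\xi,Z)$ consisting of a Borel function $\xi:[0,T]\to\{0,1\}$ that is c\`adl\`ag on $O$ and a closed set $Z\subset[0,T]$ that contains $\{0\}\cup\{\xi=0\}$. We put $\xi_{0-}:=0$. A time $t\in Z\cap O$ is a \emph{start} if $\xi_t=1$ and a \emph{stop} if $\xi_{t-}=1$; a restart is both. We require every compact subset of $O$ to contain only finitely many starts and stops. The output and the cost of the schedule are
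\begin{equation}\label{eq:sched}
p(t):=R(t-g_t),\quad\text{where } g_t:=\max(Z\cap[0,t]),\qquad
C(\xi,Z):=\sum_{t\in Z\cap O}\big(c^0(t)\xi_t+c^1(t)\xi_{t-}\big).
\end{equation}
Outside $O$, where switching is free, the mode may be irregular and the unit may be restarted continually.

A \emph{strong control} assigns to each unit a random schedule such that $\xi^i$ is $\bbF$-progressive and $g^i$ is $\bbF$-adapted. A \emph{weak control} is defined in the same way on an extension, with $\bbG$ in place of $\bbF$. In both cases $J$ is given by \eqref{eq:J} and \eqref{eq:sched}.

A finite control defines a strong control with the same modes and outputs and no greater cost: let $Z$ consist of $0$, the intervention times and $\{\xi=0\}$. Conversely, if $O_i=[0,T]$ for all $i$, then every strong control is finite.

\medskip\noindent\textbf{Problem 1.} Find a control $u^*$, strong if possible, such that $J(u^*)=V$.\medskip

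We will often use the following observation. If $Z^m\to Z$ in the Hausdorff metric, then $g_{t-}\le\liminf g^m_t\le\limsup g^m_t\le g_t$ for $t>0$, and $\max Z^m\to\max Z$. Hence
\begin{equation}\label{eq:haus}
g^m_t\to g_t\quad\text{for }t=T\text{ and for all but countably many }t.
\end{equation}
The next proposition will show that the larger classes of controls do not raise the value.

\begin{prop}\label{prop:fin}
For every weak control $u$ there are finite controls $u^m$, on the same extension, such that $\liminf_mJ(u^m)\ge J(u)$.
\end{prop}

\begin{proof}
We treat each unit separately. Fix $\eta>0$ and let $A:=[0,T]\setminus O$. In finitely many components of $O$ choose compact intervals $[a_j,b_j]$ that together contain $\{0,T\}\cap O$, cover $O$ up to a set of measure $\eta$, and satisfy $\sum_{a_j>0}\E\ell(a_j)\le\eta$. The last requirement can be met because $\ell$ vanishes at the left end of each component that does not contain $0$. Let $D_0$ be the union of these intervals and a finite $\eta$-dense subset of $A$ containing $\{0,T\}\cap A$. Every point of $[0,T]$ lies within $2\eta$ of $D_0$.

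By Lusin's theorem, the map $t\mapsto\xi_t\in L^1(\bar\Prob)$ is continuous on a compact set $A'\subset A$ such that $A\setminus A'$ has measure at most $\eta$. Divide $[0,T]$ into short closed cells, and add to $D_0$ the least point of $A'$ in each cell that meets $A'$. Call the resulting set $D$, and put $\underline t:=\max(D\cap[0,t])$. If $t\in A'$ is interior to a cell that contains none of the finitely many boundary points of $D_0$, then $\underline t$ is the point added for that cell. For short enough cells we therefore have
\[
\bar\E\int_0^T|\xi_{\underline t}-\xi_t|\,dt\le3\eta .
\]

Define a finite control as follows. At time $0$ start the unit if $\xi_0=1$, and on each $(a_j,b_j]$ copy the starts and stops of $u$. Do nothing inside a gap $(r,s)$ of $D$. At its right end $s$, first stop the unit if it is on and $Z$ meets $(r,s]$, and then start it if it is off and $\xi_s=1$.

The mode of this control is $\xi_{\underline t}$, which equals $\xi_T$ at time $T$. Its set $Z$ lies within Hausdorff distance $4\eta$ of the original one. The right end of a gap is either a point of $A$ or some $a_j>0$, so the expected extra cost is at most $\eta$. Letting $\eta\to0$, we conclude by \eqref{eq:haus} and dominated convergence.
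\end{proof}

\section{Solution by state space augmentation}\label{sec:aug}

Let $\mcY$ be the class of families $(Y^\theta)_{\theta\in\Theta}$ of adapted processes such that $s\mapsto Y_s^{\,\cdot}$ is a.s.\ c\`adl\`ag with values in $C(\Theta)$ and $\sup_\theta|Y^\theta|$ is dominated by a c\`adl\`ag martingale. Such a path has relatively compact range, so it is equicontinuous in $\theta$, uniformly in $s$. We ask for pathwise continuity in $\theta$ so that random parameters can be substituted. For $Y\in\mcY$ put
\[
\mcM Y^\theta_s:=\max_{I\ne\emptyset}\big\{Y_s^{\theta^{I,s}}-c^\theta_I(s)\big\},\qquad
U^\theta_{\rho,\tau}[Y]:=\int_\rho^\tau\psi^\theta_r\,dr+\ett_{[\tau<T]}\mcM Y^\theta_\tau+\ett_{[\tau=T]}h^\theta .
\]
The system that we consider is
\begin{equation}\label{eq:sys}
Y^\theta_s=(\Gamma Y)^\theta_s:=\esssup_{\tau\in\mcT_s}\E\big[U^\theta_{s,\tau}[Y]\,\big|\,\mcF_s\big].
\end{equation}
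This is the system of \cite[Theorem 3.1]{P16}, with a running unit of age $z_i$ at time $t$ indexed by $\theta_i=t-z_i$. Without \eqref{eq:pos} it can have many solutions. For example, if all rewards and costs are zero, then both $0$ and $T-s$ solve it.

We use these facts from optimal stopping \cite{ElKaroui,KQ}. An adapted c\`adl\`ag process $U$ of class (D) has a c\`adl\`ag Snell envelope, which is a supermartingale with expectation $\sup_{\tau\in\mcT_\rho}\E U_\tau$ at any stopping time $\rho$. If $\limsup\E U_{\sigma_m}\le\E U_\sigma$ whenever stopping times $\sigma_m$ increase to $\sigma$, then this supremum is attained at the first time from $\rho$ onwards at which the envelope equals $U$.

\subsection{Verification theorem}

\begin{lem}\label{lem:rand}
Let $Y,Y'\in\mcY$ satisfy $Y'=\Gamma Y$. For $\rho\in\mcT_0$ and $\mcF_\rho$-measurable $\theta$,
\[
Y'^{\,\theta}_\rho=\esssup_{\tau\in\mcT_\rho}\E\big[U^\theta_{\rho,\tau}[Y]\,\big|\,\mcF_\rho\big].
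\]
On any extension, for $\bbG$-stopping times $\rho\le\sigma\le T$ and $\mcG_\rho$-measurable $\theta$,
\[
\bar\E\, Y'^{\,\theta}_\rho\ge\bar\E\Big[\int_\rho^\sigma\psi^\theta_r\,dr+Y'^{\,\theta}_\sigma\Big].
\]
\end{lem}

\begin{proof}
For constant $\theta$ these are properties of the Snell envelope, since $\bbF$-supermartingales remain $\bbG$-supermartingales. They extend to finitely valued $\theta$ by localization. In general, take finitely valued $\theta^m$ with $d(\theta^m,\theta)\le1/m$. The resulting errors in $Y'$ and $U$ tend to zero a.s., uniformly in time, and their values at stopping times are uniformly integrable. They therefore tend to zero in $L^1$, uniformly over stopping times, and both assertions pass to the limit.
\end{proof}

Let $J_\rho^\theta(u)$ denote the expected reward on $[\rho,T]$ of a finite control $u$ that begins at time $\rho$ in the state $\theta$. We call $Y\in\mcY$ \emph{exact} if $\E Y_\rho^\theta=\sup_uJ_\rho^\theta(u)$ for all $\rho\in\mcT_0$ and all $\mcF_\rho$-measurable $\theta$, where the supremum is over finite $\bbF$-controls.

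\begin{thm}\label{thm:ver}
Let $Y\in\mcY$ solve \eqref{eq:sys}.
\begin{enumerate}[(i)]
\item Every finite control, on any extension, satisfies $J_\rho^\theta(u)\le\bar\E Y_\rho^\theta$. Every weak control satisfies $J(u)\le\E Y_0^\alloff$.
\item If $Y$ is exact, then each $Y^\theta$ is left continuous in expectation along stopping times. If, in addition, all $\bbF$-martingales are continuous, then $(s,\theta)\mapsto Y_s^\theta$ is a.s.\ continuous.
\item If $O_i=[0,T]$ for all $i$, then $Y$ is exact and is the only solution in $\mcY$. Put $\tau_0:=0$, $\theta^0:=\alloff$ and
\[
\tau_j:=\inf\big\{s\ge\tau_{j-1}:Y_s^{\theta^{j-1}}=\mcM Y_s^{\theta^{j-1}}\big\}\wedge T .
\]
When $\tau_j<T$, switch a set $I_j$ that attains the maximum in $\mcM Y_{\tau_j}^{\theta^{j-1}}$, and let $\theta^j$ be the new state. This defines a finite optimal control.
\end{enumerate}
\end{thm}

\begin{proof}
(i) By \eqref{eq:sys} and \eqref{eq:term}, we have $Y_T^\theta=h^\theta$ and $Y\ge\mcM Y$ on $[0,T]$. Apply Lemma \ref{lem:rand} between consecutive interventions and $Y\ge\mcM Y$ at each intervention. Sum over the first $k$ interventions and let $k\to\infty$, using uniform integrability for $Y$ and monotone convergence for the costs. This gives the first claim. The second follows from Proposition \ref{prop:fin}.

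(ii) Let $\rho\le\sigma$ be stopping times and let $\theta$ be $\mcF_\rho$-measurable. Let $\mu_\sigma$ be the modulus of continuity of $Y_\sigma^{\,\cdot}$, and put
\[
\Delta_{\rho,\sigma}:=\mu_\sigma(\sigma-\rho)+\sum_i\big(\operatorname{osc}_{[\rho,\sigma]}c_i^0+\operatorname{osc}_{[\rho,\sigma]}c_i^1\big),\qquad
e(\rho,\sigma):=\E\Big[\int_\rho^\sigma\bar\psi_r\,dr+\Delta_{\rho,\sigma}\Big].
\]
Consider a finite control $u$ from $(\rho,\theta)$. Suppose that it pays $C_\sigma$ during $[\rho,\sigma]$ and is then in the state $\vartheta$. By (i), applied from $\sigma$ onwards,
\[
J_\rho^\theta(u)\le\E\Big[\int_\rho^\sigma\bar\psi_r\,dr-C_\sigma+Y_\sigma^\vartheta\Big].
\]
We can imitate $u$ at the single instant $\sigma$. Starting from $\theta$, first stop the running units that $u$ has switched, and then start the units that $u$ has switched and left running. This leads to a state within distance $\sigma-\rho$ of $\vartheta$, and it uses only starts and stops that $u$ also made. At most two applications of $Y\ge\mcM Y$ give $Y_\sigma^\vartheta-C_\sigma\le Y_\sigma^\theta+\Delta_{\rho,\sigma}$. By exactness for the upper bound, and Lemma \ref{lem:rand} for the lower bound,
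\begin{equation}\label{eq:reg}
\big|\E[Y_\rho^\theta-Y_\sigma^\theta]\big|\le e(\rho,\sigma).
\end{equation}
If $\sigma_m\uparrow\sigma$, then $e(\sigma_m,\sigma)\to0$ by dominated convergence. This proves left continuity in expectation. For constant $\theta$, the supermartingale $Y^\theta+\int_0^\cdot\psi^\theta_r\,dr$ is thus regular and of class (D), so its compensator is continuous \cite[Chapter VII]{DM}. The last claim follows from this and equicontinuity in $\theta$.

(iii) Start from $(\tau_0,\theta^0)=(\rho,\theta)$ and fix $\varepsilon>0$. Using Lemma \ref{lem:rand}, choose successively a time $\tau_j\in\mcT_{\tau_{j-1}}$ that is $\varepsilon2^{-j}$-optimal in expectation, and a maximizing set $I_j$. On $\{\tau_j=T\}$ make no switch and put $\theta^j:=\theta^{j-1}$. Then, for every $k$,
\begin{equation}\label{eq:chain}
\E Y_\rho^\theta\le\varepsilon+\E\Big[\sum_{j=1}^k\Big(\int_{\tau_{j-1}}^{\tau_j}\psi_r^{\theta^{j-1}}dr-\ett_{[\tau_j<T]}c_{I_j}^{\theta^{j-1}}(\tau_j)\Big)+Y_{\tau_k}^{\theta^k}\Big].
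\end{equation}
Hence the expected total cost is finite. If infinitely many switches were made, some Unit $i$ would complete infinitely many cycles, with costs tending to $\ell_i(\lim\tau_j)>0$. So the control is finite. Letting $k\to\infty$ in \eqref{eq:chain} and using (i) shows that $Y$ is exact. For each $\theta$, two exact families have the same expectation at every stopping time, which gives uniqueness.

It remains to show that the contact times allow $\varepsilon=0$ in \eqref{eq:chain}. Let $\rho\le\sigma_m\uparrow\sigma$, let $I^m$ attain $\mcM Y^\theta_{\sigma_m}$, and put $\vartheta^m:=\theta^{I^m,\sigma_m}$. Then
\[
Y_\sigma^{\vartheta^m}-c^\theta_{I^m}(\sigma_m)\le\mcM Y_\sigma^\theta+\Delta_{\sigma_m,\sigma}.
\]
Apply \eqref{eq:reg} to $(\sigma_m,\sigma,\vartheta^m)$, noting that $\sigma_m=\sigma$ on $\{\sigma_m=T\}$, and use \eqref{eq:term} on $\{\sigma_m<T=\sigma\}$. We obtain
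\[
\E U^\theta_{\rho,\sigma_m}[Y]\le\E U^\theta_{\rho,\sigma}[Y]+2e(\sigma_m,\sigma).
\]
The optimal stopping result quoted above therefore applies at every step.
\end{proof}

\subsection{Existence}

Define $Y^{0,\theta}_s:=\E[\int_s^T\psi_r^\theta\,dr+h^\theta\,|\,\mcF_s]$ and $Y^{k+1}:=\Gamma Y^k$.

\begin{thm}\label{thm:ex}
The families $Y^k$ increase to a family $Y\in\mcY$. It is the smallest solution of \eqref{eq:sys} in $\mcY$, and it is exact. In particular, $V=\E Y_0^\alloff$, and $J(u)\le V$ for every weak control $u$.
\end{thm}

\begin{proof}
Let $w_r(\eta)$ and $w^h(\eta)$ be the suprema of $|\psi^\theta_r-\psi_r^{\theta'}|$ and $|h^\theta-h^{\theta'}|$ over $d(\theta,\theta')<\eta$. Put
\[
\Lambda_s:=\E\Big[\int_s^T\bar\psi_r\,dr+\bar h\,\Big|\,\mcF_s\Big],\qquad
\Lambda^\eta_s:=\E\Big[\int_s^Tw_r(\eta)\,dr+w^h(\eta)\,\Big|\,\mcF_s\Big].
\]
By dominated convergence and Doob's weak maximal inequality, $\sup_s\Lambda^\eta_s\downarrow0$ a.s.\ as $\eta\downarrow0$ through the rationals. The costs are non-negative, and $\theta\mapsto\theta^{I,s}$ does not increase distances. Induction on $k$ therefore gives
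\begin{equation}\label{eq:equi}
|Y^{k,\theta}|\le\Lambda,\qquad |Y^{k,\theta}-Y^{k,\theta'}|\le\Lambda^\eta\quad\text{if }d(\theta,\theta')<\eta.
\end{equation}
At each step we construct the Snell envelopes for a countable dense set of $\theta$ and extend them by \eqref{eq:equi}. This gives versions in $\mcY$ for which \eqref{eq:equi} holds for all $s,\theta,\theta'$ at once.

Since $Y^1\ge Y^0$ and $\Gamma$ is monotone, the sequence increases to a limit $Y$, which also satisfies \eqref{eq:equi}. An increasing limit of c\`adl\`ag supermartingales that is dominated by a martingale is c\`adl\`ag \cite[VI.18]{DM}. Hence $Y\in\mcY$, and $Y=\Gamma Y$ by monotone convergence. Any solution dominates $Y^0$, and therefore every $Y^k$.

Finally, repeat the construction that led to \eqref{eq:chain}, using $Y^{k-j+1}=\Gamma Y^{k-j}$ in step $j\le k$. It produces a control $u$ with at most $k$ interventions such that $\E Y^{k,\theta}_\rho\le J_\rho^\theta(u)+\varepsilon$. Together with Theorem \ref{thm:ver}(i), this proves exactness and the last assertion.
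\end{proof}

Under the assumptions of \cite{P16}, the processes $Y^\theta$ are continuous by Theorem \ref{thm:ver}(ii), and their suprema are square integrable by \eqref{eq:equi}. Neither fact now depends on \eqref{eq:pos}.

\section{Optimal controls for vanishing costs}

When the costs vanish, the contact times of Theorem \ref{thm:ver} may fail to advance. We obtain optimal controls as limits instead. The following deterministic lemma concerns one unit.

\begin{lem}\label{lem:closed}
Let continuous non-negative cost pairs $c_m$ converge uniformly to $c$, and let all of them, including $c$, have the same set $O$. Let $(\xi^m,Z^m)$ be schedules whose costs under $c_m$ have a finite lower limit $\gamma$. Suppose that $Z^m\to Z$, that $\xi^m\to f$ weakly$^*$ in $L^\infty[0,T]$, and that $\xi^m_T\to\beta$.

Then $f=1$ a.e.\ outside $Z$, and on $O\setminus\{T\}$ the function $f$ has a right-continuous $\{0,1\}$-valued version $f^+$. The requirements
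\begin{equation}\label{eq:req}
\xi=1\text{ outside }Z,\qquad\xi=f^+\text{ on }O\setminus\{T\},\qquad\xi_T=\beta
\end{equation}
are compatible. Every Borel function $\xi:[0,T]\to\{0,1\}$ that satisfies them defines a schedule $(\xi,Z)$ whose cost under $c$ is at most $\gamma$.
\end{lem}

\begin{proof}
A point outside $Z$ has a neighbourhood on which $\xi^m=1$ for large $m$. So $f=1$ a.e.\ outside $Z$, and $\beta=1$ if $T\notin Z$.

Pass to a subsequence along which the costs converge to $\gamma$. Each point of $O$ has a neighbourhood on which $\inf c_m^0+\inf c_m^1$ is bounded away from zero for large $m$. Starts and stops alternate, so their number is bounded on each compact subset of $O$. Along a further subsequence, they accumulate in $O$ only at a locally finite set $N$.

Let $L$ be a component of $O\setminus N$. For large $m$, a compact subinterval of $L$ contains no starts or stops. On it, either $\xi^m=0$ and the interval lies in $Z^m$, or $\xi^m=1$ and the interval misses $Z^m$. By weak$^*$ convergence, the same alternative eventually holds for all such subintervals. Thus either $f=0$ a.e.\ on $L$ and $L\subset Z$, or $f=1$ a.e.\ on $L$ and $L\cap Z=\emptyset$. If $T\in L$, this constant is $\beta$. Since $Z$ is closed, it follows that $f^+$ exists, that \eqref{eq:req} is consistent, and that $(\xi,Z)$ is a schedule with all its starts and stops in $N$.

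Let $t$ be a start of $(\xi,Z)$. Take $t'>t$ close to $t$, or $t'=T$ if $t=T$. For large $m$ we have $\xi^m_{t'}=1$, and $Z^m\cap[0,t']$ contains points $t_m\to t$. Then $g^m_{t'}\in[t_m,t']$ is a start of $(\xi^m,Z^m)$. Next let $t$ be a stop, and take $t'<t$ close to $t$. For large $m$ we have $t'\notin Z^m$, and the first point of $Z^m$ after $t'$ is a stop in $(t',t_m]$, where again $t_m\in Z^m$ and $t_m\to t$.

Hence any finite collection of starts and stops of $(\xi,Z)$ is matched by distinct, arbitrarily close starts and stops of $(\xi^m,Z^m)$. The cost bound follows by continuity.
\end{proof}

\subsection{Weak controls}

\begin{thm}\label{thm:weak}
There is a weak control $u^*$ with $J(u^*)=V$.
\end{thm}

\begin{proof}
Let $K$ be the space of quadruples $\kappa=((Z^i)_i,\nu,\beta,\gamma)$ of the following kind:
\begin{itemize}
\item each $Z^i\subset[0,T]$ is closed and contains $0$;
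\item $t\mapsto\nu_t$ is a measurable family of probability vectors on $\mcJ$;
\item $\beta\in\mcJ$ and $\gamma\in[0,\infty]$.
\end{itemize}
With the Hausdorff and weak$^*$ topologies, $K$ is compact and metrizable. We encode $n$ schedules by their sets $Z^i$, the point masses at $\xi_t$, the terminal mode and the total cost. For $\kappa\in K$, define $p$ by \eqref{eq:sched}, write $bp:=(b_ip_i)_i$, and put
\[
\Phi(\omega,\kappa):=\int_0^T\sum_{b\in\mcJ}\nu_t(b)\,\psi_b(t,bp(t))\,dt+h_\beta(\beta p(T)).
\]
By \eqref{eq:haus}, $\Phi$ is a.s.\ continuous in $\kappa$.

Let $\kappa^m$ encode a maximizing sequence of finite controls. We use compactness for stable convergence \cite{JM}. Along a subsequence, there is a probability $\bar\Prob$ on $\Omega\times K$ with marginal $\Prob$ such that $\E F(\cdot,\kappa^m)\to\bar\E F$ for every measurable $F$ that is continuous in $\kappa$ and satisfies $\E\sup_\kappa|F|<\infty$. Applying this to $\Phi$ and to truncations of $\gamma$, we get
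\begin{equation}\label{eq:lim}
\bar\E[\Phi-\gamma]\ge V.
\end{equation}

Let $\mathcal H_t$ be generated by $\int_0^sg_r^i\,dr$ and $\int_0^s\nu_r\,dr$ for $s\le t$. These are continuous functions on $K$. Let $\varphi$ be a bounded continuous function of finitely many of them, let $A\in\mcF_t$, and let $H$ be bounded and $\mcF$-measurable. Since $\varphi(\kappa^m)$ is $\mcF_t$-measurable,
\[
\E\big[(H-\E[H|\mcF_t])\,\ett_A\,\varphi(\kappa^m)\big]=0 .
\]
Passing to the limit and using a monotone class argument gives $\bar\E[H|\mcF_t\otimes\mathcal H_t]=\E[H|\mcF_t]$. For $t<T$ let $\mcG_t$ be the usual augmentation of $\mcF_t\otimes\mathcal H_t$, and let $\mcG_T$ be the completed product $\sigma$-field. By backward martingale convergence, this is an extension. Each $g^i$ is $\bbG$-adapted, since for $t<T$ it is the right derivative of its integral.

Let $\mathcal C$ be the set of continuous non-negative cost vectors with the given sets $O_i$, under the uniform metric. Let $\mathcal A$ be the closure in $\mathcal C\times K$ of the set of pairs $(c,\kappa)$ in which $\kappa$ encodes schedules with their cost under $c$. The laws of $(c,\kappa^m)$ converge weakly, so $(c,\kappa)\in\mathcal A$ holds $\bar\Prob$-a.s. Also $\gamma<\infty$ a.s., by \eqref{eq:lim}. Hence Lemma \ref{lem:closed} applies a.s.\ to every unit, with $f^i_t=\nu_t(\{b:b_i=1\})$.

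For $t<T$, let $B_t$ be the non-empty set of modes $b$ such that $b_i=1$ whenever $t\notin Z^i$, and $b_i=f_t^{i,+}$ whenever $t\in O_i$. This set is $\bbG$-progressive, because $\{t\in Z^i\}=\{g^i_t=t\}$ and $f^{i,+}$ is the right derivative of $\int_0^\cdot f^i$. By the lemma, $\nu_t$ is carried by $B_t$ for a.e.\ $t$. Moreover, $bp(t)=p(t)$ for $b\in B_t$.

Let $\xi_t$ be the lexicographically first maximizer of $\psi_b(t,p(t))$ over $B_t$, and put $\xi_T:=\beta$. By the lemma, $u^*:=(\xi^i,Z^i)_i$ is a weak control with cost at most $\gamma$. Its revenue is at least $\Phi$. Thus $J(u^*)\ge V$ by \eqref{eq:lim}, and equality holds by Theorem \ref{thm:ex}.
\end{proof}

\subsection{Strong controls}

We call the data \emph{monotone} if the ramps are non-decreasing and every $\psi_b$ and $h_b$ is non-decreasing in $p$. No comparison between different modes is required, so arbitrary no-load costs are allowed.

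Let $F$ be a function on $S$ and let $i\ne j$. For $x_i<x_i'$ and $x_j<x_j'$, with the other coordinates fixed, a \emph{mixed difference} of $F$ is
\[
F(x_i',x_j')-F(x_i',x_j)-F(x_i,x_j')+F(x_i,x_j).
\]
The \emph{interaction graph} has the units as vertices. It has a positive edge $ij$ if one of the functions $\psi(t,\omega,\cdot)$, $h(\omega,\cdot)$ has a positive mixed difference in $i,j$, and a negative edge $ij$ if one of them has a negative mixed difference. A pair may carry both edges.

A signed graph is \emph{balanced} if there are signs $\pi_i\in\{\pm1\}$ such that every edge $ij$ has sign $\pi_i\pi_j$. By Harary's theorem \cite{Harary}, this fails exactly when some cycle, possibly of length two, has an odd number of negative edges.

\begin{thm}\label{thm:strong}
If the data are monotone and the interaction graph is balanced, then there is a strong control $u^*$ with $J(u^*)=V$.
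\end{thm}

\begin{proof}
Order the schedules of one unit by $(\xi,Z)\le(\xi',Z')$ if $\xi\le\xi'$ and $Z\supset Z'$. They form a lattice, with meet $(\xi\wedge\xi',Z\cup Z')$ and join $(\xi\vee\xi',Z\cap Z')$. Indeed, at every time,
\[
\ett_{Z\cup Z'}(\xi\wedge\xi')+\ett_{Z\cap Z'}(\xi\vee\xi')\le\ett_Z\,\xi+\ett_{Z'}\,\xi',
\]
and on $O$ the same inequality holds with the left limits of $\xi$ and $\xi'$. So the meet and the join are schedules, and the sum of their costs is at most $C(\xi,Z)+C(\xi',Z')$. Since $R$ is non-decreasing, the output of the meet is $p\wedge p'$ and the output of the join is at least $p\vee p'$. Both operations preserve adaptedness, because the sets $Z$ are closed and optional.

For strong controls $u$ and $u'$, let $u\sqcap u'$ be obtained by taking meets for the units with $\pi_i=1$ and joins for those with $\pi_i=-1$. Let $u\sqcup u'$ be obtained by the opposite choices. Reverse the order of $S_i$ whenever $\pi_i=-1$. Then all mixed differences of the rewards are non-negative, so the rewards are supermodular on this product of chains \cite{Topkis}. Together with monotonicity in $p$ and the cost inequality, this gives
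\[
J(u\sqcap u')+J(u\sqcup u')\ge J(u)+J(u').
\]
The loss $D:=V-J$ is non-negative by Theorem \ref{thm:ex}. Hence
\begin{equation}\label{eq:loss}
D(u\sqcap u')\le D(u)+D(u').
\end{equation}

Next, let $v^m$ be strong controls with bounded losses such that the schedules of each unit form a monotone sequence. The sets $Z^m$ converge in the Hausdorff metric and the modes converge pointwise. The expected costs are bounded, so by Fatou's lemma, Lemma \ref{lem:closed} applies a.s. Define $\lim v^m$ by taking these limits and replacing the mode on $O_i\setminus\{T\}$ by its right-continuous version. By \eqref{eq:haus} and the right continuity of $\bbF$, this is a strong control. The operation preserves the order between two sequences. Dominated convergence for the revenue and Fatou's lemma for the cost give
\[
D(\lim v^m)\le\liminf_m D(v^m).
\]

Now choose finite controls $u^k$ with $D(u^k)\le2^{-k}$. By \eqref{eq:loss}, the controls $u^k\sqcap\dots\sqcap u^m$ have loss at most $2^{1-k}$. They are monotone in $m$, unit by unit, so their limit $\hat u^k$ also has loss at most $2^{1-k}$. The controls $\hat u^k$ are in turn monotone in $k$, unit by unit. Therefore $u^*:=\lim\hat u^k$ has loss zero.
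\end{proof}

The $u^k$ may be taken to be the contact-time controls of Theorem \ref{thm:ver} for the costs $c+\varepsilon_k$, where $\varepsilon_k\downarrow0$ fast enough. Indeed, by the proof of Theorem \ref{thm:ex}, $V$ is approached by controls with boundedly many interventions. So the values of these perturbed problems tend to $V$.

As an application, suppose that the ramps are non-decreasing, that $h=0$, and that
\begin{equation}\label{eq:agg}
\psi_b(t,p)=f\Big(t,\sum_ip_i\Big)-\sum_ik_i(t)\,b_i,
\end{equation}
where $f$ and the $k_i$ may be random and $f$ is non-decreasing in total output. If $f$ is convex in total output, then all edges are positive, and an optimal strong control exists for every $n$. If $f$ is concave, then all edges are negative, and an optimal strong control exists for $n\le2$. The same conclusions hold if $h$ has the form \eqref{eq:agg}, with the same monotonicity and curvature.

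\section{Counterexamples}

In this section $T=1$, $h=0$, and $R_i(a)=a$ on $[0,1]$, so that $p_i(t)=t-g^i_t$. The filtration is the augmented filtration of a scalar Brownian motion $W$. The reward is $\psi_b(t,X_t,p)$, where $dX_t=v(t)\,dW_t$ and $X_0=0$, with $v$ continuous and deterministic.

\begin{thm}\label{thm:no}
In each of the following cases one can choose $v$ and bounded $C^\infty$ rewards $\psi_b(t,x,p)$ such that, with zero switching costs, no strong control is optimal.
\begin{enumerate}[(a)]
\item The data are monotone, and their interaction graph is contained in an arbitrarily prescribed unbalanced signed graph.
\item $n=3$, and $\psi$ has the form \eqref{eq:agg}, with $f$ concave and non-decreasing in total output and $k_i\ge0$.
\item $n=1$, and $\psi$ does not depend on the mode.
\end{enumerate}
In each case there is a sequence of times decreasing to $0$ such that the conclusion holds for all continuous non-negative deterministic costs that vanish along it.
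\end{thm}

Theorems \ref{thm:strong} and \ref{thm:no}(a) together show that a signed graph $G$ guarantees an optimal strong control, for all monotone data with interaction graph contained in $G$, if and only if $G$ is balanced. Part (c) shows that monotonicity cannot be omitted.

\subsection{The common construction}

Put $t_k:=2^{-k}$, and call $(t_{k+1},t_k)$ \emph{stage} $k$, for $k\ge0$. Every stage will be divided into \emph{slots} in the same proportions. Choose a continuous function $v_0$ supported in the first slot of stage $0$, with $\int v_0^2=15/16$. On stage $k$ let $v(t):=8^{-k/2}v_0(2^kt)$. Then $v$ extends continuously to $[0,1]$, and $X=X_{t_k}$ throughout the part of stage $k$ that follows its first slot. The variables $N_k:=4^kX_{t_k}$ are standard normal, and $N_k-N_{k+1}/4$ is independent of $\mcF_{t_{k+1}}$.

\begin{lem}\label{lem:tsi}
There are no $\mcF_{t_k}$-measurable variables $x_k\in\{\pm1\}$, $k\ge1$, such that $x_k=x_{k+1}\sgn N_k$ a.s.\ for all $k\ge1$.
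\end{lem}

\begin{proof}
We work in $L^2$ of the standard normal law. Let $\mathsf P\phi(x):=\E[\phi(N_k)|N_{k+1}=x]$, let $\Pi$ be the projection on the constants, and let $\mathsf S$ be multiplication by $\sgn$. The Hermite expansion gives $\|\mathsf P-\Pi\|=1/4$. Since $\Pi\mathsf S\Pi=0$,
\[
\|\mathsf{PSP}\|=\|(\mathsf P-\Pi)\mathsf{SP}+\Pi\mathsf S(\mathsf P-\Pi)\|\le1/2.
\]
Suppose that such $x_k$ exist. Let $H$ be a bounded function of the increments of $W$ after $t_l$, for some $l\ge1$. For $m\ge l$ we can write
\[
\E\Big[H\prod_{j=1}^{m-1}\sgn N_j\,\Big|\,\mcF_{t_m}\Big]=\phi_m(N_m),
\]
and $\phi_{m+1}=\mathsf{PS}\phi_m$. Thus $|\E[x_1H]|=|\E[x_m\phi_m(N_m)]|\le\|\phi_m\|\to0$. Such variables $H$ are dense in $L^2(\mcF_1)$. Hence $x_1=0$, a contradiction.
\end{proof}

A \emph{test} is a smooth function $\varphi(t,b,p)$ that vanishes outside a time interval, its \emph{window}, and satisfies $\int\varphi(t,\xi_t,p(t))\,dt\le0$ for all schedules. The schedules \emph{pass} the test if equality holds.

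We assign finitely many tests to each stage $k$. An \emph{unconditional} test is always active. A \emph{conditional} test has its window in stage $k$ after the first slot, and is active only for a prescribed sign of $N_k$. Let $\chi(x):=e^{-1/x}\ett_{[x>0]}$, and multiply each conditional test by $\chi(x)$ or $\chi(-x)$ according to its sign. Let $\psi$ be the sum of all the tests, with positive weights so small that the series and all its derivatives converge absolutely and uniformly. Let the costs vanish at all endpoints of slots.

Then $J\le0$, and $J(u)=0$ forces $u$ to pass all active tests a.s. In each case we will verify two properties.
\begin{enumerate}[(P1)]
\item For every $m$, some finite control intervenes only at endpoints of slots and passes all active tests of the stages $k\le m$.
\item A strong control that a.s.\ passes all active tests yields variables $x_k$ as in Lemma \ref{lem:tsi}.
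\end{enumerate}
Property (P1) gives $V=0$, since the tail of the series tends to zero. Property (P2) then excludes an optimal strong control. So these two properties prove Theorem \ref{thm:no}.

Below, for a given open interval, $w$ denotes a smooth non-negative function of integral one that is positive exactly on that interval.

\subsection{An unbalanced cycle}

To prove (a), number the units of an unbalanced cycle $1,\dots,L$, where $L\ge2$, and identify Unit $L+1$ with Unit $1$. Let $s_j$ be the sign of the edge from $j$ to $j+1$, so that $\prod_js_j=-1$. Write $y_j:=2b_j-1$. We use two tests.

The test that \emph{holds} Unit $j$ is $w(t)\big(\int_{t-p_j}^tw(s)\,ds-b_j/2\big)$. It is non-decreasing in $p_j$. With $B_t:=\int_0^tw(s)\xi^j_s\,ds$, we have $\int_{t-p_j(t)}^tw\le\xi^j_tB_t$. So the integral of the test is at most $(B_1^2-B_1)/2\le0$. Passing forces $\xi^j$ to be a.e.\ constant on the window. Conversely, a unit that is not switched inside the window passes.

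The test that \emph{copies} along edge $j$ is $w(t)(s_jy_jy_{j+1}-1)$. It is passed exactly when $y_{j+1}=s_jy_j$ a.e.\ on the window. Its non-zero mixed differences have the sign $s_j$. The data will therefore be monotone, with the required graph.

Divide each stage into slots $0,\dots,L$. The tests of stage $k$ are:
\begin{itemize}
\item hold Unit $1$ on the window formed by slot $L$ of stage $k+1$ and slots $0,1$ of stage $k$;
\item for $2\le j\le L$, hold Unit $j$ on the window formed by slots $j-1$ and $j$;
\item if $N_k>0$, hold Unit $1$ on the window formed by slots $1,\dots,L$;
\item if $N_k<0$, copy along edge $j$ on slot $j$, for $1\le j\le L$.
\end{itemize}
For (P1), keep all units off before stage $m$. In a stage $k\le m$, do nothing if $N_k>0$. If $N_k<0$, set $y_{j+1}:=s_jy_j$ at the beginning of slot $j$, for $j=1,\dots,L$.

For (P2), let $x_k$ be the a.e.\ constant value of $y_1$ on slot $L$ of stage $k$. If $N_k>0$, the holding tests give $x_k=x_{k+1}$. If $N_k<0$, the value travels once around the cycle, and $x_k=-x_{k+1}$. This proves (a).

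\subsection{Three units and a concave revenue}

Put $q:=p_1+p_2+p_3$ and
\[
Q_a(t,q):=\int_{t-q}^t\chi(s-a)\,ds,\qquad\bar Q_a(t):=\int_0^t\chi(s-a)\,ds .
\]
For $a\ge0$, the function $Q_a$ is concave, non-decreasing and subadditive in $q\ge0$, and it equals its maximum $\bar Q_a$ when $q\ge t-a$.

Consider a slot $(\beta,\gamma)$ preceded by a slot $(\alpha,\beta)$, and an ordering $A,B,C$ of the three units. Let $w$ be positive on $(\beta,\gamma)$. The first test is
\[
w(t)\Big(Q_\beta(t,q)-\tfrac12\bar Q_\beta(t)\,(1+b_A+b_B+2b_C)\Big).
\]
Since $Q_\beta\le\bar Q_\beta\max_ib_i$, this function is non-positive. Passing forces $\xi^A+\xi^B=1$ a.e.\ on $(\beta,\gamma)$.

The second test is $w(t)Q_\alpha(t,q)-k_A(t)b_A-k_B(t)b_B-k_C(t)b_C$, where
\[
k_B(t):=\chi(t-\alpha)\int_t^1w(s)\,ds,\qquad k_C:=w\bar Q_\alpha,\qquad k_A:=\tfrac12(k_B+k_C).
\]
By Fubini's theorem, its integral equals
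\begin{equation}\label{eq:three}
\int_\beta^\gamma w(t)\Big(Q_\alpha(t,q(t))-\int_\alpha^t\chi(s-\alpha)\big\{\tfrac12(\xi^A_s+\xi^A_t)+\xi^B_s+\xi^C_t\big\}ds\Big)dt .
\end{equation}
Subadditivity gives $Q_\alpha(t,q(t))\le\int_\alpha^t\chi(s-\alpha)\sum_i\xi^i_s\xi^i_t\,ds$. Hence \eqref{eq:three} is at most
\[
-\frac12\int_\beta^\gamma w(t)\int_\alpha^t\chi(s-\alpha)\,|\xi^A_s-\xi^A_t|\,ds\,dt\le0.
\]
Passing therefore forces $\xi^A$ to be a.e.\ constant on $(\alpha,\gamma)$.

Direct substitution shows that both tests are passed in the following two situations. In both, $B$ is off on $(\alpha,\beta)$ and $C$ is off on $(\beta,\gamma)$.
\begin{itemize}
\item $A$ runs without restart throughout $(\alpha,\gamma)$, and $B$ stays off.
\item $A$ is off throughout $(\alpha,\gamma)$, and $B$ runs without restart from time $\beta$.
\end{itemize}

Divide stage $k$ into nine slots. When $N_k>0$, merge the third to the sixth into one, which leaves six slots. On the $j$th slot impose both tests with $(A,B,C)=(j,j+1,j+2)$ modulo $3$. The first two slots and the last slot are common to the two divisions. The tests of the first two slots are thus unconditional, and we make the others conditional on the relevant sign. The resulting reward has the form required in (b).

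For (P1), keep all units off before stage $m$. At the beginning of each subsequent slot, stop $C$ if it is on, and start $B$ if $A$ is off.

For (P2), note that Unit $B$ of one slot is Unit $A$ of the next. So its mode is constant over these two slots and is opposite to that of its predecessor. Let $x_k$ be the value of $2\xi^1-1$ on the last slot of stage $k$. Then $x_k=(-1)^6x_{k+1}$ if $N_k>0$, and $x_k=(-1)^9x_{k+1}$ if $N_k<0$. This proves (b).

\subsection{One unit}

For (c) we store the sign in the starting time $g_t=t-p(t)$. The test $-w(t)(t-p-r)^2(t-p-r')^2$ is passed exactly when $g\in\{r,r'\}$ on its window.

Let $r$ be a slot endpoint and let $(\alpha,\beta)$ be a window with $r<\alpha$. Choose a smooth function $\phi\ge0$ with $\phi(r)>0$, supported in an interval to the left of $\alpha$ that contains no other slot endpoint. The test that \emph{protects} $r$ is $-w'(t)\phi(t-p)$. Its integral equals $-\phi(g_\alpha)w(\rho)\le0$, where $\rho:=\inf(Z\cap(\alpha,\beta))\wedge\beta$. If $g_\alpha=r$, it is passed exactly when $Z$ misses the window. If $g_\alpha$ is any other slot endpoint, it is always passed.

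Divide each stage into slots $0,\dots,4$. Let $r_k$ and $r_k'$ be the beginnings of slots $2$ and $4$ of stage $k$. Put $a_k:=r'_{k+1}$ if $N_k>0$, and $a_k:=r_{k+1}$ if $N_k<0$. The tests of stage $k$ are:
\begin{itemize}
\item require $g\in\{r_{k+1},r'_{k+1}\}$ on the window formed by slot $4$ of stage $k+1$ and slots $0,1$ of stage $k$;
\item conditionally on the sign of $N_k$, require $g\in\{a_k,r_k\}$ on slots $2,3$, and protect $a_k$ on slots $1,2,3$;
\item protect $r_k$ on slots $3,4$.
\end{itemize}
For (P1), start the unit at $r'_{m+1}$. In stage $k\le m$, restart it at $r_k'$ if $g=a_k$ on slot $1$, and at $r_k$ otherwise.

For (P2), recall that $g$ can change only by jumping to the current time. So $g$ is constant on the window of the first test. If this constant is $a_k$, then $g=a_k$ up to time $r_k'$. Thus $r_k\notin Z$, and the first test of stage $k-1$ forces $g=r_k'$ on slot $4$. If the constant is not $a_k$, then $g=r_k$ on slots $2$ and $3$, and by protection also on slot $4$.

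Put $x_k:=1$ if $g=r_k$ on slot $4$ of stage $k$, and $x_k:=-1$ otherwise. By the choice of $a_k$, we have $x_k=x_{k+1}\sgn N_k$. This proves (c) and completes the proof of Theorem \ref{thm:no}.\qed

\end{document}
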